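\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\title{Moments of the length of a Pitman partition by induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Let $K$ be the number of parts of a random partition of $n$ drawn from the Pitman sampling formula with parameters $\alpha\in(0,1)$ and $\theta>-\alpha$.
For fixed $\alpha$ and a fixed positive integer $r$, Tsukuda expanded $\E[K^r]$ as $n\to\infty$ with $\theta$ fixed, and as $n,\theta\to\infty$ with $\theta/n\to0$.
We prove both expansions by induction on $r$ from one identity, which expresses the $(r+1)$-th moment at $\theta$ through the $r$-th moments at $\theta$ and $\theta+\alpha$.
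The mean is the only moment that has to be estimated directly.
In the second regime the argument also gives a smaller remainder, and it removes the two extra growth conditions under which the term of order $1/\theta$ was stated.
\end{abstract}

\medskip
\noindent\textbf{MSC2020 subject classifications}: 60C05, 60F05, 62E20.

\section{Introduction}

Fix $\alpha\in(0,1)$, and let $\theta>-\alpha$ and $n\in\mathbb{N}$.
Write $(x)_{i;y}=\prod_{j=0}^{i-1}(x+jy)$ and $(x)_i=(x)_{i;1}$, an empty product being $1$.
We encode a partition of $n$ by $\mathbf{c}=(c_1,\ldots,c_n)$, where $c_i$ counts the parts equal to $i$, and call $k=c_1+\cdots+c_n$ its length.
The \textit{Pitman sampling formula} \cite{P95,P06} is the probability distribution
\begin{equation}\label{PSF}
\Prob_\theta(\mathbf{c})
= n!\,\frac{(\theta+\alpha)_{k-1;\alpha}}{(\theta+1)_{n-1}}
\prod_{i=1}^n\left(\frac{(1-\alpha)_{i-1}}{i!}\right)^{c_i}\frac{1}{c_i!}
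\end{equation}
on the partitions of $n$.
We denote the corresponding expectation by $\E_\theta$ and the random length by $K$.

For fixed $\theta$, the ratio $K/n^\alpha$ has a non-degenerate limit law, that of the $\alpha$-diversity \cite{P06}.
Yamato and Sibuya~\cite{YS} derived this law from the limits of the moments.
Tsukuda~\cite{T} proved two further theorems on these moments.
The first \cite[Theorem 3.1]{T} finds the correction of order $n^{-\alpha}$, and is restated below as Theorem~\ref{fixed}.
The second \cite[Theorem 3.2]{T} lets $\theta$ grow, and normalizes $K$ by
\[
m=m(\theta)=\frac{\theta}{\alpha}\left\{\left(\frac{n+\theta}{\theta}\right)^\alpha-1\right\}.
\]
It says that, for $r=1,2,\ldots$,
\begin{equation}\label{T1}
\E_\theta\left[\left(\frac{K}{m}\right)^r\right]
=1+O\left(\frac{\theta^{2\alpha}}{n^{2\alpha}}+\frac{\theta}{n}+\frac1\theta\right)
\end{equation}
as $n,\theta\to\infty$ with $\theta/n\to0$, and that
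\begin{equation}\label{T2}
\E_\theta\left[\left(\frac{K}{m}\right)^r\right]
=1+r^2\frac{\alpha(1-\alpha)}{2\theta}
+O\left(\frac{\theta^{2\alpha}}{n^{2\alpha}}+\frac{\theta}{n}
+\frac1\theta\left(\frac{\theta^\alpha}{n^\alpha}+\frac1\theta\right)\right)
\end{equation}
if, in addition, $\theta^{2\alpha+1}/n^{2\alpha}\to0$ and $\theta^2/n\to0$.
The proof in \cite{T} has three steps.
\begin{enumerate}
\item A formula from \cite{YS} writes $\E_\theta[K^r]$ as an alternating sum. Each term is a weighted Stirling number of Carlitz~\cite{C} times three ratios of gamma functions.
\item The ratios are expanded by Stirling's series, and the weighted Stirling numbers are estimated through an identity from \cite{C}.
\item The sum is evaluated with the normalization $(\theta/\alpha)(n/\theta)^\alpha$. Passing to $m$ then cancels a term of order $(\theta/n)^\alpha$.
\end{enumerate}

Our aim is to prove both theorems without these steps.
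Weighting \eqref{PSF} by $k+\theta/\alpha$ changes $\theta$ into $\theta+\alpha$.
This gives a recursion in $r$, and each theorem follows from it by a short induction.
For example, the coefficient $r^2$ in \eqref{T2} arises from $(r+1)^2=r^2+2r+1$, where $2r$ is the effect of the shift on $m^r$ and $1$ is the contribution of the mean.
The terms $\theta^{2\alpha}/n^{2\alpha}$ and $\theta/n$ never appear, so we obtain \eqref{T1} and \eqref{T2} without them and without the two additional conditions.
Apart from the fact that \eqref{PSF} is a probability distribution, we use only Taylor's formula and, for fixed $\theta$, Euler's limit formula for the gamma function.

\begin{remark}
Several ingredients are known.
\begin{itemize}
\item The likelihood ratio between two values of $\theta$ is the tool in Pitman's proof of the almost sure convergence of $K/n^\alpha$ \cite[Theorem 3.8]{P06}. Bercu and Favaro~\cite{BF25} apply it to the moment-generating function of $K$. We use the special case in which the two values differ by $\alpha$.
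\item The variable $K+\theta/\alpha$, whose mean is classical, underlies the martingales of Bercu and Favaro~\cite{BF24} and Ribeiro~\cite{R}. In \cite{BF24}, a recursion in $n$ is solved to express the factorial moments of $K$ as alternating sums.
\item Solving our recursion would lead back to the formula of \cite{YS}. The simplification comes from leaving it unsolved and applying it directly to the asymptotic statements.
\end{itemize}
\end{remark}

\section{Asymptotic regime}

The parameter $\alpha\in(0,1)$ and the order $r$ are always fixed.
In the first regime, $\theta>-\alpha$ is also fixed and $n\to\infty$; implied constants may then depend on $\alpha$, $r$ and $\theta$.
The second regime of \cite{T} is
\begin{equation}\label{AR}
n\to\infty,\qquad\theta\to\infty,\qquad\theta/n\to0.
\end{equation}
Our proof works unchanged in the wider regime
\begin{equation}\label{WR}
\theta\to\infty,\qquad\theta=O(n).
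\end{equation}
An estimate under \eqref{WR} means that, for every $\lambda>0$, it holds whenever $\theta_0\le\theta\le\lambda n$, where $\theta_0$ and the implied constant depend only on $\alpha$, $r$ and $\lambda$.

The inductions rely on the fact that each regime is preserved when $\theta$ is replaced by $\theta+\alpha$ and $n$ is left unchanged.
For \eqref{WR}, this amounts to replacing $\lambda$ by $\lambda+1$.

\begin{remark}
For $\theta=\lambda n$, Contardi, Dolera and Favaro~\cite{CDF} obtained the asymptotic mean and variance of $K$ and a central limit theorem; martingale proofs of the latter are given in \cite{R,BCDF}.
The moment calculations in \cite{CDF,BCDF}, like those in \cite{T}, expand the gamma ratios in closed formulae.
For $\theta=\lambda n^s$ with $0<s<1$, Ascolani, Beraha and Favaro~\cite{ABF} use moment expansions to prove laws of large numbers for $K$ and the component counts.
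\end{remark}

\section{Results}

Both theorems rest on the following recursion. Put
\[
u_r(\theta)=\E_\theta[K^r],\qquad
M(\theta)=\frac{(\theta+\alpha)_n}{\alpha\,(\theta+1)_{n-1}}.
\]

\begin{lemma}\label{shift}
For $\alpha\in(0,1)$, $\theta>-\alpha$, $n\ge1$ and $r=0,1,\ldots$,
\begin{equation}\label{rec}
u_{r+1}(\theta)=M(\theta)\,u_r(\theta+\alpha)-\frac{\theta}{\alpha}\,u_r(\theta).
\end{equation}
In particular, $u_1(\theta)=M(\theta)-\theta/\alpha$.
\end{lemma}

\begin{proof}
For a partition $\mathbf{c}$ of length $k$, \eqref{PSF} gives
\[
\frac{\Prob_{\theta+\alpha}(\mathbf{c})}{\Prob_\theta(\mathbf{c})}
=\frac{\theta+k\alpha}{\theta+\alpha}\cdot
\frac{(\theta+1)_{n-1}}{(\theta+\alpha+1)_{n-1}}
=\frac{k+\theta/\alpha}{M(\theta)}.
\]
Multiply by $k^rM(\theta)\Prob_\theta(\mathbf{c})$ and sum over $\mathbf{c}$.
\end{proof}

\subsection{Asymptotic evaluation for fixed $\theta$}

\begin{theorem}[{\cite[Theorem 3.1]{T}}]\label{fixed}
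Fix $\alpha\in(0,1)$, $\theta>-\alpha$ and a positive integer $r$. As $n\to\infty$,
\begin{align*}
\E_\theta\left[\left(\frac{K}{n^\alpha}\right)^r\right]
={}&\left(1+\frac\theta\alpha\right)_r\frac{\Gamma(\theta+1)}{\Gamma(\theta+r\alpha+1)}
\left[1-\left\{\frac{r(r-1)\alpha}{2}+r\theta\right\}
\frac{\Gamma(\theta+r\alpha)\,n^{-\alpha}}{\Gamma(\theta+(r-1)\alpha+1)}\right]\\
&+O\left(n^{-2\alpha}+n^{-1}\right).
\end{align*}
\end{theorem}

\begin{proof}
Set $\varepsilon=n^{-2\alpha}+n^{-1}$ and, for $r\ge0$,
\[
A_r(\theta)=\left(1+\frac\theta\alpha\right)_r\frac{\Gamma(\theta+1)}{\Gamma(\theta+r\alpha+1)},
\qquad b_r(\theta)=\frac{r(r-1)}2+\frac{r\theta}{\alpha}.
\]
These satisfy $A_{r+1}(\theta)=A_1(\theta)A_r(\theta+\alpha)$ and $b_{r+1}(\theta)=b_r(\theta+\alpha)+\theta/\alpha$.
Since $A_{r-1}(\theta)/A_r(\theta)=\alpha\Gamma(\theta+r\alpha)/\Gamma(\theta+(r-1)\alpha+1)$ for $r\ge1$, the assertion reads
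\begin{equation}\label{claim}
n^{-r\alpha}u_r(\theta)=A_r(\theta)-b_r(\theta)A_{r-1}(\theta)n^{-\alpha}+O(\varepsilon).
\end{equation}

Euler's formula $(x)_n\sim n!\,n^{x-1}/\Gamma(x)$ $(x>0)$ shows that $n^{-\alpha}M(\theta)\to A_1(\theta)$.
Passing from $n$ to $n+1$ multiplies $n^{-\alpha}M(\theta)$ by $\{1+\alpha/(\theta+n)\}(1+1/n)^{-\alpha}=1+O(n^{-2})$, so
\[
n^{-\alpha}M(\theta)=A_1(\theta)+O(n^{-1}).
\]
As $u_1(\theta)=M(\theta)-\theta/\alpha$, this proves \eqref{claim} for $r=1$.
If \eqref{claim} holds for some $r$ and every $\theta>-\alpha$, then \eqref{rec} gives
\begin{align*}
\frac{u_{r+1}(\theta)}{n^{(r+1)\alpha}}
&=A_1(\theta)\left\{A_r(\theta+\alpha)-\frac{b_r(\theta+\alpha)A_{r-1}(\theta+\alpha)}{n^\alpha}\right\}
-\frac\theta\alpha\,\frac{A_r(\theta)}{n^\alpha}+O(\varepsilon)\\
&=A_{r+1}(\theta)-b_{r+1}(\theta)A_r(\theta)n^{-\alpha}+O(\varepsilon).\qedhere
\end{align*}
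\end{proof}

\subsection{Asymptotic evaluation for growing $\theta$}

From now on, write
\[
\beta=\frac{\alpha(1-\alpha)}{2},\qquad
\delta=\delta(\theta)=\frac1{m(\theta)}+\frac1{\theta^2}.
\]
If $\theta\le\lambda n$, then $m\ge(\theta/\alpha)\{(1+1/\lambda)^\alpha-1\}$.
Hence $\delta=O(1/\theta)$ under \eqref{WR}.

\begin{theorem}\label{main}
Fix $\alpha\in(0,1)$ and a positive integer $r$. Under \eqref{WR},
\begin{equation}\label{exp}
\E_\theta\left[\left(\frac Km\right)^r\right]=1+\frac{r^2\beta}{\theta}+O(\delta).
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{tech} below gives the case $r=1$, together with
\[
m(\theta+\alpha)=m\left\{1+\frac{2\beta}\theta+O(\delta)\right\}.
\]
In particular, $\delta(\theta+\alpha)=O(\delta)$.
Assume \eqref{exp} for some $r$ and apply it at $\theta+\alpha$.
Since $1/(\theta+\alpha)=1/\theta+O(\delta)$, we get
\[
u_r(\theta+\alpha)
=m(\theta+\alpha)^r\left\{1+\frac{r^2\beta}{\theta}+O(\delta)\right\}
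=m^r\left\{1+\frac{(r^2+2r)\beta}{\theta}+O(\delta)\right\}.
\]
Substituting $M(\theta)=u_1(\theta)+\theta/\alpha$ in \eqref{rec} yields
\[
u_{r+1}(\theta)=u_1(\theta)\,u_r(\theta+\alpha)
+\frac\theta\alpha\bigl\{u_r(\theta+\alpha)-u_r(\theta)\bigr\}.
\]
The first term on the right is $m^{r+1}\{1+(r+1)^2\beta/\theta+O(\delta)\}$.
In the second, both moments are $m^r\{1+O(1/\theta)\}$, so that term is $O(m^r)$, and hence $O(m^{r+1}\delta)$.
This is \eqref{exp} for $r+1$.
\end{proof}

\begin{corollary}\label{cor}
Fix $\alpha\in(0,1)$ and a positive integer $r$. Under \eqref{AR},
\[
\E_\theta\left[\left(\frac{\alpha K}{\theta\{(\frac{n+\theta}{\theta})^\alpha-1\}}\right)^r\right]
=1+r^2\frac{\alpha(1-\alpha)}{2\theta}
+O\left(\frac1\theta\left(\frac{\theta^\alpha}{n^\alpha}+\frac1\theta\right)\right).
\]
In particular, both \eqref{T1} and \eqref{T2} hold under \eqref{AR} alone.
\end{corollary}

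\begin{proof}
Under \eqref{AR} we have $1/m\sim(\alpha/\theta)(\theta/n)^\alpha$. Insert this in \eqref{exp}.
\end{proof}

\begin{remark}
When $\theta$ is of the same order as $n$, the remainder $\delta$ is of order $1/\theta$.
In that case \eqref{exp} says only that the normalized moments are $1+O(1/n)$.
\end{remark}

\section{Technical lemma}

It remains to prove the two estimates quoted in the proof of Theorem~\ref{main}.
The expansion of $M(\theta)$ below could also be read from the gamma-ratio expansion of Tricomi and Erd\'elyi~\cite{TE}, but a telescoping sum suffices.

\begin{lemma}\label{tech}
Fix $\alpha\in(0,1)$. Under \eqref{WR},
\[
u_1(\theta)=m\left\{1+\frac\beta\theta+O(\delta)\right\},\qquad
m(\theta+\alpha)=m\left\{1+\frac{2\beta}\theta+O(\delta)\right\}.
\]
\end{lemma}

\begin{proof}
Put $\ell(\theta)=m(\theta)+\theta/\alpha=\theta^{1-\alpha}(\theta+n)^\alpha/\alpha$.
From $m\le\ell(\theta)\le(\theta+n)/\alpha$ we see that $1/(\theta+n)=O(\delta)$.
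For $x\ge1$,
\[
\log\left(1+\frac\alpha x\right)
=\alpha\log\frac{x+1}{x}+\beta\left(\frac1x-\frac1{x+1}\right)+O(x^{-3}),
\]
because each side is $\alpha/x-\alpha^2/(2x^2)+O(x^{-3})$.
Sum this over $x=\theta,\ldots,\theta+n-1$.
The main terms telescope and the errors add up to $O(\theta^{-2})$, which gives the first line of
\begin{align*}
M(\theta)&=\frac\theta\alpha\prod_{j=0}^{n-1}\left(1+\frac{\alpha}{\theta+j}\right)
=\ell(\theta)\left\{1+\frac\beta\theta+O(\delta)\right\},\\
\ell(\theta+\alpha)&=\ell(\theta)\left(1+\frac\alpha\theta\right)^{1-\alpha}
\left(1+\frac\alpha{\theta+n}\right)^\alpha
=\ell(\theta)\left\{1+\frac{2\beta}\theta+O(\delta)\right\}.
\end{align*}
The second line is Taylor's formula.
Since $\delta=O(1/\theta)$, for $\gamma\in\{\beta,2\beta\}$ we have
\[
\ell(\theta)\left\{1+\frac\gamma\theta+O(\delta)\right\}-\frac\theta\alpha
=m\left\{1+\frac\gamma\theta+O(\delta)\right\}+O(1).
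\]
Both claims follow, because $u_1(\theta)=M(\theta)-\theta/\alpha$, $m(\theta+\alpha)=\ell(\theta+\alpha)-\theta/\alpha-1$ and $1\le m\delta$.
\end{proof}

\section{Concluding remark}

Let $Z=\sqrt\theta\,(K/m-1)$. The cases $r=1,2$ of Theorem~\ref{main} give
\[
\E_\theta[Z]=O(\theta^{-1/2}),\qquad
\E_\theta[Z^2]=\alpha(1-\alpha)+O(\theta\delta).
\]
Under \eqref{AR} we have $\theta\delta\to0$.
Thus the limits $\E_\theta[Z]\to0$ and $\E_\theta[Z^2]\to\alpha(1-\alpha)$, obtained in \cite[Section 5]{T} when $\theta^{2\alpha+1}/n^{2\alpha}\to0$ and $\theta^2/n\to0$, hold throughout \eqref{AR}.
Chebyshev's inequality then recovers the convergence $K/m\to1$ in probability \cite[Corollary 3.4]{T}.

\end{document}
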